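# Constrained Adversarial Learning without Robust Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training under a constraint on nominal performance can be approached through an empirical dual problem. Robey, Chamon, Pappas, Hassani, and Ribeiro (2021) bounded the error of this approach for approximately convex hypothesis classes, assuming that the robust loss converges uniformly. That assumption can fail badly for overparametrized models, even when the nominal problem is easy. In this paper, we remove it and determine the resulting error. We show that the empirical dual value converges at the *nominal* Rademacher rate, up to a term that vanishes with the non-convexity $\alpha$ of the class. This term depends on the number of parameters $p$ only logarithmically. Under standard norm-based complexity bounds, it is also $O(\alpha^{1/3})$ for every $p$ and every perturbation set. We prove that no estimator can avoid the logarithm or the cube root, and our upper and lower bounds match up to universal constants outside a window of logarithmic width. Finally, for classifiers recovered from the dual using $N$ samples, we reduce the parametric error from $\tilde O(\sqrt{p/N})$ to $\tilde O(p/N)$, which is tight up to logarithms.

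## 1 Introduction

Training a classifier to resist input perturbations tends to make it less accurate on clean data. Robey et al. [1] control this trade-off by minimizing the robust risk subject to a bound on the nominal risk. Building on constrained learning theory [2], their generalization theorem [1, Prop. 4.4] relates this non-convex statistical problem to an empirical saddle point problem. Two questions remain about that guarantee.

The first concerns its hypotheses. The theorem requires uniform convergence of the robust loss, as do later bounds on the empirical duality gap when applied to this problem [3, 4]. For a general model with $p$ parameters, covering arguments give a rate of order $\sqrt{p/N}$, which is vacuous when $p>N$. Norm-based bounds for the nominal loss, in contrast, need not depend on $p$ [5]. Recent work learns robustly at nominal rates by aggregating many binary classifiers [6, 7], but does not address the constrained problem or its empirical dual.

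The second concerns convexity. For convex stochastic programs, empirical values and solutions are known to behave better than uniform convergence predicts [8, 9]. However, [1] assumes only that a mixture of *two* models is within $\alpha$ of a third. A class with this property can be far from its convex hull [10], so the convex theory does not apply.

**Contributions.** We determine how accurate the empirical dual is under the two-point assumption of [1] when only the nominal complexity is controlled.

- We show that a single perturbation distribution, independent of the classifier, nearly reproduces the optimal value of adversarial training (Proposition 3.2).
- We bound the empirical duality gap without robust uniform convergence (Theorem 4.1). Suppressing constants and lower-order logarithms, the term $\sqrt{p/N}$ is replaced by
$$\min\Big\{\alpha\log\Big(2+\frac{p}{N\alpha}\Big),\ \alpha^{1/3}\Big\}.$$
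- We bound the robust risk of a classifier recovered from the dual, with parametric term $\tilde O(p/N)$ (Theorem 4.1).
- We prove matching lower bounds (Proposition 5.1 and Corollary 5.2). Those for the logarithm and the cube root hold against every estimator.

## 2 Problem formulation

Data $z=(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is compact and $\mathcal Y$ is finite. Perturbations lie in a nonempty compact set $\Delta\subset\mathbb R^d$, and $\mathcal X^+=\mathcal X\cup(\mathcal X+\Delta)$. The classifiers $f_\theta$ map $\mathcal X^+$ to the probability simplex. The parameter set $\Theta\subset\mathbb R^p$ is compact, and $(\theta,x)\mapsto f_\theta(x)$ is continuous.

The loss $\ell(\cdot,y)$ is convex, $[0,B]$-valued, and $M$-Lipschitz for a norm $|\cdot|$. We write $\ell_\theta(x,y)=\ell(f_\theta(x),y)$ and $\|f\|_\infty=\sup_{x\in\mathcal X^+}|f(x)|$. Logarithms are natural unless a base is shown.

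**The constrained problem and its empirical dual.** The robust and nominal risks are
$$R(\theta)=\mathbb E\Big[\max_{\delta\in\Delta}\ell_\theta(x+\delta,y)\Big],\qquad C(\theta)=\mathbb E\big[\ell_\theta(x,y)\big].$$
Hats denote the corresponding averages over $N$ i.i.d. samples. We compare
$$P^\star=\min_{\theta\in\Theta}R(\theta)\quad\text{subject to}\quad C(\theta)\le\rho \tag{P-CON}$$
with
$$\hat D^\star=\max_{\nu\ge0}\min_{\theta\in\Theta}\hat L(\theta,\nu),\qquad \hat L(\theta,\nu)=\hat R(\theta)+\nu\big(\hat C(\theta)-\rho\big). \tag{D-EMP}$$
We keep the two structural assumptions of [1].

**Assumption 2.1.** For all $\theta_1,\theta_2\in\Theta$ and $\beta\in[0,1]$, some $\theta\in\Theta$ satisfies $\|\beta f_{\theta_1}+(1-\beta)f_{\theta_2}-f_\theta\|_\infty\le\alpha$.

**Assumption 2.2.** There is $\xi>M\alpha$ such that $\min_\theta C(\theta)\le\rho-\xi$.

Let $\nu^\star$ maximize $\min_\theta\{R(\theta)+\nu(C(\theta)-\rho+M\alpha)\}$ over $\nu\ge0$. This continuous function is nonnegative at zero and at most $B-\nu(\xi-M\alpha)$, so $\nu^\star$ exists and $\nu^\star\le B/(\xi-M\alpha)$. Likewise, if $N\ge2tB^2/\xi^2$, Hoeffding's inequality shows that with probability at least $1-e^{-t}$, (D-EMP) has a solution $\hat\nu^\star\le2B/\xi$.

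**The existing guarantee.** Suppose that $|R-\hat R|\le\zeta_R$ and $|C-\hat C|\le\zeta_N$ uniformly on $\Theta$. The bounds in [1, 3] then take the form
$$|P^\star-\hat D^\star|\le(1+\bar\nu)\big(M\alpha+\max(\zeta_R,\zeta_N)\big), \tag{1}$$
where $\bar\nu$ bounds the multipliers. The statement in [1] omits the factor $1+\bar\nu$ on $M\alpha$. It appears in [3], and Proposition 5.1(a) shows that it is needed.

In place of $\zeta_R$ and $\zeta_N$, we use the distribution-free Rademacher complexity of the nominal loss,
$$\mathfrak R_n=\sup_{z_1,\dots,z_n\in\mathcal X^+\times\mathcal Y}\ \mathbb E_\sigma\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\sigma_i\,\ell_\theta(z_i),$$
where the $\sigma_i$ are independent uniform signs. Bounding $\mathfrak R_n$ asks more than nominal convergence under $\mathcal D$ alone, but it is what standard norm-based bounds provide. Their typical form is
$$\mathfrak R_n\le B\sqrt{v/n}\quad\text{for all }n,\qquad\text{with } v\ge1. \tag{2}$$

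## 3 One perturbation distribution for all classifiers

A *perturbation distribution* is a Markov kernel $\lambda(d\delta\mid x,y)$ on $\Delta$. We write
$$\ell^\lambda_\theta(x,y)=\int\ell_\theta(x+\delta,y)\,\lambda(d\delta\mid x,y),\qquad R_\lambda(\theta)=\mathbb E\big[\ell_\theta^\lambda\big]\le R(\theta).$$
In [1, Prop. 3.1], adversarial training is recast as a problem over such distributions, with $\lambda$ chosen after $\theta$. Here we quantify the cost of choosing $\lambda$ first.

Fix $\nu\ge0$ and $\kappa>0$ with $\kappa\ge(1+\nu)M\alpha$, and set
$$F=R+\nu C,\qquad F_\lambda=R_\lambda+\nu C,\qquad F^\star=\min_\theta F(\theta).$$
Thus $\kappa$ bounds the cost in $F$ of one use of Assumption 2.1.

**Definition 3.1 (Attack cover).** A $\kappa$-attack cover of entropy $h$ is a set $\mathcal A$ of at most $e^h$ perturbation distributions such that $\max_{\lambda\in\mathcal A}R_\lambda(\theta)\ge R(\theta)-\kappa$ for all $\theta\in\Theta$.

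A finite cover always exists. Take a $\kappa/(2M)$-net of the compact class $\{f_\theta\}$ in $\|\cdot\|_\infty$, and choose a measurable worst-case perturbation for each element of the net. If $\Theta$ lies in a ball of radius $A$ and $\theta\mapsto f_\theta$ is $G$-Lipschitz, the volumetric bound gives
$$h=p\log(1+4MGA/\kappa). \tag{3}$$

Fix a cover of entropy $h$ and define
$$\Lambda=2+\big\lceil\log_2(1+B^2h/\kappa^2)\big\rceil,\qquad 
\omega(\kappa)=\min_{n\ge1}\big\{3n\kappa+2\mathfrak R_n+2^{1-n}B\big\}.$$
The modulus $\omega$ does not involve $h$, and it tends to zero with $\kappa$ whenever $\mathfrak R_n\to0$. Under (2), using $2^{1-n}\le n^{-1/2}$ and $n=\lceil(B^2v/\kappa^2)^{1/3}\rceil$ gives
$$\omega(\kappa)\le3\kappa+6(B^2v\kappa)^{1/3}. \tag{4}$$

**Proposition 3.2 (A reference distribution).** *Under Assumption 2.1, there is a perturbation distribution $\bar\lambda$ such that*
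$$F^\star-\min\{\Lambda\kappa,\ \kappa+\omega(\kappa)\}\ \le\ \min_{\theta\in\Theta}F_{\bar\lambda}(\theta)\ \le\ F^\star .$$

Appendix B contains the proof. For $\nu=0$, the proposition says that ordinary training under one fixed data augmentation has nearly the same optimal value as adversarial training. The losses $\ell^{\bar\lambda}_\theta$ contain no maximization, so they converge uniformly at the nominal rate.

## 4 Solving the constrained problem at the nominal rate

We now take $\nu=\nu^\star$, so that $\kappa$ is any positive number with $\kappa\ge(1+\nu^\star)M\alpha$. For $t\ge1$, let
$$\zeta=2\mathfrak R_N+B\sqrt{\frac t{2N}},\qquad 
\Gamma=\min\Big\{\kappa\log_2\Big(1+\frac{2B\Lambda h}{N\kappa}\Big),\ \omega(\kappa)\Big\}.$$

**Theorem 4.1 (The empirical dual without robust uniform convergence).** *Under Assumptions 2.1 and 2.2, with probability at least $1-6e^{-t}$, the following hold for every solution $\hat\nu^\star$ of (D-EMP), where $\bar\nu=\max(\nu^\star,\hat\nu^\star)$.*

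1. *The optimal values satisfy*
$$-(1+\hat\nu^\star)\zeta\ \le\ P^\star-\hat D^\star\ \le\ 5\kappa+(5+\nu^\star)\zeta+\Gamma .$$
2. *Some $\theta^\dagger\in\operatorname{argmin}_\theta\hat L(\theta,\hat\nu^\star)$ satisfies $C(\theta^\dagger)\le\rho+\zeta$.*
3. *There is $\hat\theta\in\Theta$ with $\hat C(\hat\theta)\le\rho+M\alpha$ and $\hat R(\hat\theta)\le\hat D^\star+M\alpha$. Every such $\hat\theta$ satisfies*
$$C(\hat\theta)\le\rho+M\alpha+\zeta,\qquad 
R(\hat\theta)\le P^\star+7\kappa+(12+3\bar\nu)\zeta+\frac{4B\Lambda(h+t)}N .$$

Appendix C contains the proof. The theorem concerns the same empirical problem as [1]; the cover and the reference distribution are used only in the analysis. Item 1 replaces $\zeta_R$ in (1) by $\Gamma$. Item 2 is the feasibility statement of [1]. Item 3 has no counterpart there. Its classifier is obtained by applying Assumption 2.1 to two Lagrangian minimizers.

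**An overparametrized example.** Let $B$, $M$, $v$, and the multipliers be bounded, and let $\alpha=N^{-1/2}$. If $p$, $G$, and $A$ grow polynomially in $N$, item 1 gives an error of $O(N^{-1/2}\log N)$. The covering bound on $\zeta_R$ is already vacuous at $p=N$. With no restriction on $p$, item 1 still gives $O(N^{-1/6})$. The next section shows that neither rate can be improved for the corresponding range of $h$.

**Why the dependence is logarithmic.** Consider $k=2^j$ independent datasets and one empirical minimizer for each. Assumption 2.1 merges these minimizers into a single model at a cost of $j\kappa$. A single element of $\mathcal A$ attacks the merged model, so one union bound over $\mathcal A$ is shared among all $kN$ samples. Measuring each attack relative to $\bar\lambda$ reduces the cost of that union bound to order $B\Lambda h/(kN)$. Hence each additional $\kappa$ halves the parametric term, and optimizing over $j$ gives the logarithm.

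## 5 Lower bounds

In this section $B=M=1$. Fix $0<2\alpha\le\xi\le1/12$, $v\ge1$, $h\ge0$, and $N\ge1$, and set $\kappa=3\alpha/\xi$. Let $\mathcal I$ be the family of instances that satisfy Assumptions 2.1 and 2.2 and condition (2), and that have a $\kappa$-attack cover of entropy $h$. On $\mathcal I$ we have $\nu^\star\le2/\xi$, so this $\kappa$ is admissible in Theorem 4.1.

We say that error $\epsilon$ is *unavoidable* if every estimator of $P^\star$ from $N$ samples errs by at least $\epsilon$, with probability at least $3/8$, on some instance in $\mathcal I$. The estimator may be randomized and may know everything except $\mathcal D$.

**Proposition 5.1 (Each term is necessary).**

*(a) Some instance in $\mathcal I$ has $\hat R=R$ and $\hat C=C$ almost surely, and yet $P^\star-\hat D^\star\ge\kappa/36$.*

*(b) Error $\frac1{144}\min\{1,\ \xi^{-1}\sqrt{v/N}\}$ is unavoidable.*

*(c) Let $j\ge12$ be an integer with $8^j(1+N\kappa)\le h$ and $j\kappa\le\min\{1,(v\kappa)^{1/3}\}$. Then error $j\kappa/144$ is unavoidable, even among instances with at most $h$ parameters.*

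*(d) For each $s\in(0,1]$, there is an instance with a convex class, slack $\xi$, $v=1$, and $p=O(1+sN)$ for which the following holds. With probability at least $3/8$, some $\hat\theta$ has $\hat C(\hat\theta)\le\rho$ and $\hat R(\hat\theta)=\hat D^\star$, but $R(\hat\theta)\ge P^\star+s/14$.*

Appendix D contains the proof. All four constructions use $\Delta=[-1,1]$, data with a density, and differentiable classifiers, so they lie within the setting of [1].

Part (a) gives a gap of at least $\alpha/(12\xi)$, which exceeds $M\alpha$ when $\xi<1/12$. Part (d) is a version of Feldman's example [11] and shows that the $p/N$ term in item 3 is necessary. With $s=1$, it also shows that $\zeta_R$ can remain constant while the bound in item 1 tends to zero.

**The worst-case duality gap.** Define
$$\Psi=\frac1\xi\sqrt{\frac vN}+\kappa+\min\Big\{\kappa\log_2\Big(2+\frac h{1+N\kappa}\Big),\ (v\kappa)^{1/3}\Big\}.$$

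**Corollary 5.2.** *There are universal constants $c_1,c_2>0$ such that the following hold whenever $\Psi\le1$, $t\ge1$, and $N\ge2t/\xi^2$.*

1. *On some instance in $\mathcal I$, $|P^\star-\hat D^\star|\ge c_1\Psi$ with probability at least $3/8$.*
2. *On every instance in $\mathcal I$, $|P^\star-\hat D^\star|\le c_2(\sqrt t\,\Psi+\kappa\log\Lambda)$ with probability at least $1-7e^{-t}$. The term $\kappa\log\Lambda$ can be omitted unless $N\kappa/\Lambda<h<\Lambda(1+N\kappa)$.*

Inside this window, we leave open a factor of at most $O(\log\Lambda)$, which is doubly logarithmic in $h/\kappa^2$.

## 6 Conclusion

The empirical dual of constrained adversarial training does not require uniform convergence of the robust loss. Its value converges at the nominal rate, up to a price for non-convexity that is logarithmic in the model size and, under (2), at most of order $\alpha^{1/3}$. Both features are unavoidable for any estimator. Like the theorem they improve, our results are statistical and presuppose that the empirical problem is solved.

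## A Connections to other problems

**Stochastic convex optimization.** Guigues et al. [8] showed that the empirical optimal value of a convex program is accurate at an almost dimension-free rate. Carmon et al. [9] obtained a $\tilde O(p/N)$ parametric term for empirical minimizers by using the nonnegativity of a Bregman divergence. For convex problems, items 1 and 3 of Theorem 4.1 reflect these known phenomena. Both earlier arguments linearize at an optimum, which Assumption 2.1 does not permit. In our proof, $\bar\lambda$ replaces the linearization, and the nonnegative functions $u_{\lambda,\theta}$ of Appendix C replace the divergence.

**Approximately convex sets.** Dyadic merging at logarithmic cost, and the use of entropy as an approximately convex function, are classical in Hyers–Ulam stability [10, 14, 15]. We combine merging with Maurey's sampling argument. Sparsification through the dual class appears in [17], and Lemma B.2 is a Rademacher form of Assouad's inequality [16].

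**Ensembles and games.** Montasser [6] fixes an attack against an average of independently trained robust minimizers in order to use nominal generalization bounds. We use such averages only in the analysis and must keep them small, since each doubling costs $\kappa$. The hidden target and random attack sets in Appendix D.4 follow [6, 11]. We add a code to control the number of parameters and an entropy penalty to obtain Assumption 2.1. Equilibria for randomized classifiers are studied in [18]; Proposition 3.2 bounds how far the mixed value can lie below the deterministic one.

## B Proof of Proposition 3.2

### B.1 Two preliminary lemmas

**Lemma B.1 (Merging).** *For $k=2^j$ and any $\theta_1,\dots,\theta_k\in\Theta$,*
$$F^\star\le\max_{\lambda\in\mathcal A}\frac1k\sum_{i=1}^kF_\lambda(\theta_i)+(j+1)\kappa .$$

*Proof.* Some $\theta$ satisfies $\|f_\theta-\frac1k\sum_if_{\theta_i}\|_\infty\le j\alpha$. This follows by induction: approximate the average of each half within $(j-1)\alpha$, then apply Assumption 2.1 with $\beta=1/2$.

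Since the loss is convex and Lipschitz, $\ell_\theta\le\frac1k\sum_i\ell_{\theta_i}+jM\alpha$ on $\mathcal X^+\times\mathcal Y$. Hence $F_\lambda(\theta)\le\frac1k\sum_iF_\lambda(\theta_i)+j\kappa$ for every $\lambda$. Finally, $F^\star\le F(\theta)\le\max_{\lambda\in\mathcal A}F_\lambda(\theta)+\kappa$. ∎

**Lemma B.2 (Dual Rademacher averages).** *For any $\theta_1,\dots,\theta_k\in\Theta$ and $n\ge1$,*
$$\mathbb E_\sigma\max_{z\in\mathcal X^+\times\mathcal Y}\frac1k\sum_{i=1}^k\sigma_i\ell_{\theta_i}(z)\le\mathfrak R_n+B\sqrt{2^n/k}.$$

*Proof.* Draw an $n\times k$ matrix $(\sigma_{li})$ of independent signs, and let $z_l$ attain the maximum for row $l$. For $e\in\{\pm1\}^n$, define
$$\psi(e)=\sup_\theta\frac1n\sum_{l=1}^ne_l\ell_\theta(z_l)\in[-B,B].$$
Let $\hat\mu$ be the empirical distribution of the $k$ columns, and let $\mu$ be uniform on $\{\pm1\}^n$. The left side of the lemma equals
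$$\mathbb E\,\frac1k\sum_i\frac1n\sum_l\sigma_{li}\ell_{\theta_i}(z_l)\ \le\ \mathbb E\sum_e\hat\mu(e)\psi(e).$$
For every realization of the $z_l$, we have $\sum_e\mu(e)\psi(e)\le\mathfrak R_n$. The right side is therefore at most $\mathfrak R_n+B\,\mathbb E\|\hat\mu-\mu\|_1$. Each $\hat\mu(e)$ has mean $\mu(e)$ and variance at most $2^{-n}/k$, so $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt{2^n/k}$. ∎

### B.2 Completing the proof

The upper bound follows from $F_\lambda\le F$.

For the lower bound, consider the convex hull of the compact set $\{(F_\lambda(\theta))_{\lambda\in\mathcal A}:\theta\in\Theta\}\subset\mathbb R^{\mathcal A}$. The minimax theorem gives a mixture $\bar\lambda$ of elements of $\mathcal A$ and a finitely supported distribution $\pi$ on $\Theta$ such that
$$V:=\min_\theta F_{\bar\lambda}(\theta)=\max_{\lambda\in\mathcal A}\mathbb E_\pi F_\lambda(\theta).$$
Draw $\theta_1,\dots,\theta_k$ independently from $\pi$, with $k=2^j$, and set $X_\lambda=\frac1k\sum_iR_\lambda(\theta_i)-\mathbb E_\pi R_\lambda$. Take expectations in Lemma B.1. The nominal term does not depend on $\lambda$, so its fluctuation averages to zero, and
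$$F^\star\le V+(j+1)\kappa+\mathbb E\max_{\lambda\in\mathcal A}X_\lambda. \tag{5}$$
We bound the last term in two ways.

First, Hoeffding's lemma gives $\mathbb E\max_\lambda X_\lambda\le B\sqrt{h/(2k)}$. For $j=\Lambda-2$, this is at most $\kappa$. Thus $F^\star\le V+\Lambda\kappa$.

Second, every $X_\lambda$ is at most $\max_z\{\frac1k\sum_i\ell_{\theta_i}(z)-\mathbb E_\pi\ell_\theta(z)\}$. For $j=3n$, symmetrization and Lemma B.2 bound the expectation of this maximum by $2\mathfrak R_n+2^{1-n}B$. Minimizing (5) over $n$ gives $F^\star\le V+\kappa+\omega(\kappa)$. ∎

## C Proof of Theorem 4.1

We first bound the parametrization gap, then prove a localized deviation inequality, and finally apply it to many independent samples at once. Throughout, $\nu=\nu^\star$ and $\eta=1/\Lambda\le1/2$.

### C.1 Bounding the parametrization gap

**Lemma C.1.** *Let $\nu_0$ maximize $q(\nu')=\min_\theta\{R(\theta)+\nu'(C(\theta)-\rho')\}$ over $\nu'\ge0$. Then some minimizer $\theta_1$ at $\nu_0$ has $C(\theta_1)\le\rho'$. Moreover, some $\theta\in\Theta$ has $C(\theta)\le\rho'+M\alpha$ and $R(\theta)\le q(\nu_0)+M\alpha$. The same holds for the empirical risks.*

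*Proof.* If $\theta'$ is a minimizer at $\nu'$, then
$$q(\nu_0)\ge q(\nu')\ge q(\nu_0)+(\nu'-\nu_0)\big(C(\theta')-\rho'\big).$$
Letting $\nu'\downarrow\nu_0$ and using compactness gives a minimizer $\theta_1$ at $\nu_0$ with $C(\theta_1)\le\rho'$. If $\nu_0=0$, take $\theta=\theta_1$.

Otherwise, letting $\nu'\uparrow\nu_0$ gives a minimizer $\theta_2$ with $C(\theta_2)\ge\rho'$. Choose $\beta$ with $\beta C(\theta_1)+(1-\beta)C(\theta_2)=\rho'$. Then $\beta R(\theta_1)+(1-\beta)R(\theta_2)=q(\nu_0)$. Assumption 2.1 provides $\theta$ with $\ell_\theta\le\beta\ell_{\theta_1}+(1-\beta)\ell_{\theta_2}+M\alpha$ pointwise, which gives both inequalities. ∎

Taking $\rho'=\rho-M\alpha$ and $\nu_0=\nu^\star$ yields
$$P^\star\le F^\star-\nu\rho+\kappa. \tag{6}$$

### C.2 Localizing around the reference distribution

Let $\bar\lambda$ be given by Proposition 3.2. Neither $\bar\lambda$ nor $\mathcal A$ depends on the sample. Write $\mathsf P$ and $\hat{\mathsf P}$ for the population and empirical averages of a function of $z$. For $\lambda\in\mathcal A$, define
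$$u_{\lambda,\theta}=\big[\ell^\lambda_\theta-\ell^{\bar\lambda}_\theta\big]_+\in[0,B],\qquad 
Z_\lambda=\max_{\theta\in\Theta,\ s\in[0,1]}\big\{s(\mathsf P-\hat{\mathsf P})u_{\lambda,\theta}-\eta s^2\,\mathsf Pu_{\lambda,\theta}\big\}\ge0 .$$
Also set
$$\Phi_R=\max_\theta(\mathsf P-\hat{\mathsf P})\ell^{\bar\lambda}_\theta,\qquad \Phi_C=\max_\theta(\mathsf P-\hat{\mathsf P})\ell_\theta .$$
By Jensen's inequality, $\{\ell_\theta^\lambda:\theta\in\Theta\}$ has Rademacher complexity at most $\mathfrak R_N$ for every fixed perturbation distribution. Symmetrization therefore gives $\mathbb E\Phi_R,\ \mathbb E\Phi_C\le2\mathfrak R_N$.

The robust loss dominates $\max(\ell^\lambda_\theta,\ell^{\bar\lambda}_\theta)=\ell_\theta^{\bar\lambda}+u_{\lambda,\theta}$ pointwise. Taking $s=1$ in $Z_\lambda$ gives $\hat{\mathsf P}u_{\lambda,\theta}\ge(1-\eta)\mathsf Pu_{\lambda,\theta}-Z_\lambda$, and $\mathsf Pu_{\lambda,\theta}\ge R_\lambda(\theta)-R_{\bar\lambda}(\theta)$. Hence, for all $\theta$ and $\lambda\in\mathcal A$,
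$$\hat R(\theta)\ge(1-\eta)R_\lambda(\theta)+\eta R_{\bar\lambda}(\theta)-\Phi_R-Z_\lambda. \tag{7}$$

To control $Z_\lambda$, we use the following case of [12, Theorem 5].

**Theorem C.2 (Boucheron, Lugosi, and Massart).** *Let $W\ge0$ be a bounded function of independent variables $z_1,\dots,z_N$. Let $W^{(i)}$ be its value when $z_i$ is replaced by an independent copy $z_i'$. If*
$$\sum_{i=1}^N\mathbb E\big[(W-W^{(i)})_+^2\mid z_1,\dots,z_N\big]\le aW,$$
*then $\log\mathbb Ee^{bW}\le b\,\mathbb EW/(1-ab)$ for $0<b<1/a$.*

The use of a star hull with a quadratic offset to verify this condition follows [13].

**Lemma C.3.** *With $c=N/(2B\Lambda)$, every $\lambda\in\mathcal A$ satisfies $\log\mathbb Ee^{cZ_\lambda}\le4c\zeta$.*

*Proof.* Let $(\theta,s)$ attain the maximum in $Z_\lambda$, and write $u=u_{\lambda,\theta}$. Replacing $s$ by $\tau s$ with $\tau\in[0,1]$ cannot increase the objective. Differentiating at $\tau=1$ gives $s(\mathsf P-\hat{\mathsf P})u\ge2\eta s^2\mathsf Pu$, and so $Z_\lambda\ge\eta s^2\mathsf Pu$.

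For $W=NZ_\lambda$, we have $W-W^{(i)}\le s(u(z_i')-u(z_i))\le s\,u(z_i')$. The sum in Theorem C.2 is thus at most
$$Ns^2\mathsf Pu^2\le NBs^2\mathsf Pu\le B\Lambda W.$$
Taking $b=1/(2B\Lambda)$ gives $\log\mathbb Ee^{cZ_\lambda}\le2c\,\mathbb EZ_\lambda$.

To bound the mean, fix any $\theta_0$ and note that
$$Z_\lambda\le\Big[\max_\theta(\mathsf P-\hat{\mathsf P})u_{\lambda,\theta}\Big]_+\le\max_\theta(\mathsf P-\hat{\mathsf P})u_{\lambda,\theta}+\big|(\mathsf P-\hat{\mathsf P})u_{\lambda,\theta_0}\big|.$$
By contraction and subadditivity, $\{u_{\lambda,\theta}:\theta\in\Theta\}$ has Rademacher complexity at most $2\mathfrak R_N$. Therefore $\mathbb EZ_\lambda\le4\mathfrak R_N+B/(2\sqrt N)\le2\zeta$. ∎

### C.3 Bounding the empirical gap

Let $\hat F^\star=\min_\theta\{\hat R(\theta)+\nu\hat C(\theta)\}$.

**Lemma C.4.** $\mathbb E\hat F^\star\ge F^\star-2(1+\nu)\mathfrak R_N-4\zeta-4\kappa-\Gamma$.

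*Proof.* **Step 1.** Since $\hat R(\theta)\ge\hat{\mathsf P}\ell^{\bar\lambda}_\theta$, Proposition 3.2 gives
$$\hat F^\star\ge F^\star-\kappa-\omega(\kappa)-\Phi_R-\nu\Phi_C.$$
Taking expectations proves the claim with $\omega(\kappa)$ in place of $\Gamma$.

**Step 2.** Proposition 3.2 also gives $\eta F_{\bar\lambda}(\theta)\ge\eta F^\star-\kappa$. Adding $\nu\hat C\ge\nu C-\nu\Phi_C$ to (7), we obtain
$$\hat R(\theta)+\nu\hat C(\theta)\ge(1-\eta)F_\lambda(\theta)+\eta F^\star-\kappa-\Phi_R-\nu\Phi_C-Z_\lambda. \tag{8}$$
Draw $k=2^j$ independent samples $S_1,\dots,S_k$, each of size $N$, and let $\theta_i$ attain $\hat F^\star(S_i)$. Lemma B.1 provides one $\lambda\in\mathcal A$ with $\frac1k\sum_iF_\lambda(\theta_i)\ge F^\star-(j+1)\kappa$. Apply (8) to each pair $(S_i,\theta_i)$ with this $\lambda$, and average:
$$\frac1k\sum_i\hat F^\star(S_i)\ge F^\star-(j+2)\kappa-\frac1k\sum_i(\Phi_R+\nu\Phi_C)(S_i)-\max_{\lambda\in\mathcal A}\frac1k\sum_iZ_\lambda(S_i). \tag{9}$$

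**Step 3.** By Jensen's inequality, independence of the samples, and Lemma C.3,
$$\mathbb E\max_{\lambda\in\mathcal A}\frac1k\sum_iZ_\lambda(S_i)\le\frac1{ck}\log\sum_{\lambda\in\mathcal A}\big(\mathbb Ee^{cZ_\lambda}\big)^k\le4\zeta+\frac{2B\Lambda h}{2^jN}.$$
Choose $j=\lceil\log_2(1+2B\Lambda h/(N\kappa))\rceil$, so that the last term is at most $\kappa$. Taking expectations in (9) proves the claim with the logarithmic term in place of $\Gamma$. ∎

### C.4 Completing the proof

Let $\theta^\star$ solve (P-CON). Each of the following six inequalities fails with probability at most $e^{-t}$:
$$\hat F^\star\ge\mathbb E\hat F^\star-(1+\nu)B\sqrt{t/(2N)},\qquad \Phi_R\le\zeta,\qquad\Phi_C\le\zeta,$$
$$\hat R(\theta^\star)\le P^\star+\zeta,\qquad\hat C(\theta^\star)\le\rho+\zeta,\qquad\max_{\lambda\in\mathcal A} Z_\lambda\le4\zeta+\frac{2B\Lambda(h+t)}N .$$
The first three follow from McDiarmid's inequality and the next two from Hoeffding's. The last follows from Lemma C.3, Markov's inequality, and a union bound. Assume that all six hold.

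**Item 1.** We have $\hat D^\star\le\hat L(\theta^\star,\hat\nu^\star)\le P^\star+(1+\hat\nu^\star)\zeta$. In the other direction, Lemma C.4 and (6) give
$$\hat D^\star\ge\hat F^\star-\nu\rho\ge F^\star-\nu\rho-(5+\nu)\zeta-4\kappa-\Gamma\ge P^\star-(5+\nu)\zeta-5\kappa-\Gamma.$$

**Item 2.** Apply Lemma C.1 to the empirical risks with $\rho'=\rho$, and use $\Phi_C\le\zeta$.

**Item 3.** The same lemma gives the existence of $\hat\theta$, and $\Phi_C\le\zeta$ gives the bound on $C(\hat\theta)$. By that bound, Proposition 3.2, and (6),
$$R_{\bar\lambda}(\hat\theta)\ge F^\star-\Lambda\kappa-\nu(\rho+M\alpha+\zeta)\ge P^\star-(\Lambda+2)\kappa-\nu\zeta.$$
Item 1 gives $\hat R(\hat\theta)\le P^\star+(1+\hat\nu^\star)\zeta+\kappa$. Choose $\lambda\in\mathcal A$ with $R_\lambda(\hat\theta)\ge R(\hat\theta)-\kappa$. Substituting into (7) and using $\eta(\Lambda+2)\le2$, we get
$$(1-\eta)\big(R(\hat\theta)-\kappa-P^\star\big)\le3\kappa+\big(6+\tfrac32\bar\nu\big)\zeta+\frac{2B\Lambda(h+t)}N.$$
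The claim follows because $1-\eta\ge1/2$. ∎

## D Proofs of Proposition 5.1 and Corollary 5.2

### D.1 Preliminaries

**Building instances from lists of losses.** We describe an instance by finitely many *types* $o=1,2,\dots$. Each type has a clean loss $b_{o,0}$ and finitely many attack losses $b_{o,i}$, all functions from $\Theta$ to $[0,1]$.

To realize this description, use two classes with $\ell(f,y)=1-f_y$ and the maximum norm. Let the label always be $1$, and let $\Delta=[-1,1]$. An input of type $o$ is uniform on $[5o,5o+\frac14]$. Set
$$f_\theta=(1-\phi_\theta,\phi_\theta),\qquad\phi_\theta(x)=\sum_{o,i}\chi_{o,i}(x)\,b_{o,i}(\theta),$$
where $(\chi_{o,i})$ is a smooth partition of unity on $\mathbb R$ with three properties:

- Only the functions $\chi_{o,\cdot}$ are nonzero on $[5o-1,5o+\frac54]$.
- $\chi_{o,0}=1$ on $[5o,5o+\frac14]$.
- Each $\chi_{o,i}$ with $i\ge1$ equals $1$ somewhere in $[5o+\frac12,5o+1]$.

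A point of type $o$ then has nominal loss $b_{o,0}(\theta)$ and robust loss $\max_{i\ge0}b_{o,i}(\theta)$. It carries no information about $\mathcal D$ beyond its type.

Each $\phi_\theta(x)$ is a convex combination of listed losses with weights independent of $\theta$. It therefore suffices to verify Assumption 2.1 and, by Jensen's inequality, condition (2) on the listed losses. Changing a label replaces $\phi_\theta$ by $1-\phi_\theta$, which does not change a Rademacher average.

We use two standard estimates. A single function of $\theta$ with range of length $l$, appearing at any subset of the $n$ points, contributes at most $l/(2\sqrt n)$ to a Rademacher average. The convex hull of $m$ vectors in $[-1,1]^n$ contributes at most $\sqrt{2\log(m)/n}$.

**Lemma D.1 (Testing).** *Let $\mathcal D_1,\dots,\mathcal D_m$ have densities $g_i$ with respect to $\mathcal D_0$ such that $\mathbb E_0[g_ig_{i'}]=1+s\mathbf 1\{i=i'\}$, where $m\ge4e^{sN}$. Suppose that $P^\star(\mathcal D_i)\le P^\star(\mathcal D_0)-2\epsilon$ for all $i\ge1$. Then every estimator errs by at least $\epsilon$, with probability at least $3/8$, under one of $\mathcal D_0,\dots,\mathcal D_m$.*

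*Proof.* The $\chi^2$-divergence of $\frac1m\sum_i\mathcal D_i^N$ from $\mathcal D_0^N$ is $((1+s)^N-1)/m\le1/4$. Their total variation distance is therefore at most $1/4$. The test that compares the estimate with $P^\star(\mathcal D_0)-\epsilon$ thus has error probabilities summing to at least $3/4$. Each testing error is an estimation error of at least $\epsilon$. ∎

### D.2 Part (a)

Let
$$\Theta=\big\{(c,a):c\in\alpha\mathbb Z\cap[0,\tfrac13],\ a\in[0,1],\ c\ge2\xi(1-a)\big\}.$$
There is one type, with clean loss $c$ and attack loss $(1+a)/3$. The empirical and population risks coincide. Rounding $c$ upward verifies Assumption 2.1. One attack is optimal for all parameters, and $\mathfrak R_n\le1/(3\sqrt n)$.

Let $i=\lceil\xi/\alpha\rceil$ and $\rho=(i+\frac12)\alpha$. The point $(0,1)$ verifies Assumption 2.2, and $(i+1)\alpha\le2\xi$. At a grid value $c\le2\xi$, the smallest robust risk is $\frac23-\frac c{6\xi}$. Thus $P^\star$ is this value at $c=i\alpha$.

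Averaging the Lagrangian over the optimal points with $c=i\alpha$ and $c=(i+1)\alpha$ cancels the constraint term. This gives $\hat D^\star\le\frac23-\frac\rho{6\xi}$. Hence $P^\star-\hat D^\star\ge\alpha/(12\xi)=\kappa/36$. ∎

### D.3 Part (b)

Let $m=\lceil4e^v\rceil$ and $\theta=(w,a)$, with $w$ a probability vector in $\mathbb R^m$ and $a\in[0,1]$. The types are the vectors $e\in\{\pm1\}^m$. The clean loss is
$$\tfrac1{12}(1-\langle w,e\rangle)+2\xi(1-a)\le\tfrac13,$$
and the only attack loss is $(1+a)/3$. Take $\rho=\frac1{12}+\xi$.

The class is convex, one attack is always optimal, and
$$\sqrt n\,\mathfrak R_n\le\tfrac1{12}\sqrt{2\log m}+\xi+\tfrac16\le\sqrt v .$$

Let $\mathcal D_0$ be uniform on the types. Let $\mathcal D_i$ have density $1+be_i$ with respect to $\mathcal D_0$, where $b=\min\{12\xi,\sqrt{v/N}\}$. Taking $a=1$ verifies Assumption 2.2 in every case. Directly,
$$P^\star(\mathcal D_0)=\tfrac12,\qquad P^\star(\mathcal D_i)=\tfrac12-\frac b{72\xi}.$$
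Lemma D.1 with $s=b^2$ completes the proof. ∎

### D.4 Part (c)

The construction hides one robust classifier among many decoys. Mixing a few decoys leaves them open to attack, while mixing many incurs a nominal penalty. Set
$$Q=2^j,\qquad\gamma=\min\{1,\sqrt{v/j}\},\qquad s=\frac{j\kappa}{3\gamma},\qquad m=\lceil4e^{sN}\rceil,\qquad r=\lceil6Q\log m\rceil .$$
The condition $j\kappa\le\min\{1,(v\kappa)^{1/3}\}$ ensures that $s\le1/3$.

**Step 1: the code.** There are words $\mathsf c_1,\dots,\mathsf c_m\in[Q]^r$ such that any two agree in at most a fraction $2/Q$ of their positions. Indeed, for independent uniform words, Chernoff's bound shows that a given pair fails with probability at most $e^{-r/(3Q)}\le m^{-2}$.

Let $\mathbf e_i$ be the $r$-tuple of point masses at the symbols of $\mathsf c_i$, and let $\mathcal W=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_m\}$. Each $w\in\mathcal W$ is a tuple $(w_1,\dots,w_r)$ of distributions on $[Q]$. With $H$ the Shannon entropy in bits, and for $J\subset[m]$ with $|J|\le Q/16$, define
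$$\mathcal E(w)=\frac1r\sum_{l=1}^rH(w_l),\qquad U_J(w)=\frac1r\sum_{l=1}^rw_l\big(\{\mathsf c_i(l):i\in J\}\big).$$
The function $U_J$ is linear and $[0,1]$-valued. By the agreement bound,
$$U_J(\mathbf e_i)=1\ \text{ if }i\in J,\qquad U_J(\mathbf e_i)\le\tfrac18\ \text{ if }i\notin J. \tag{10}$$

**Step 2: the instance.** Let $\theta=(w,a)\in\mathcal W\times[0,1]$ and $\rho=\xi$. There is one inactive type and one active type for each $V\subset[m]$. The losses are as follows.

- Every type has the clean loss $\xi(1-a)+\alpha\mathcal E(w)$. This is at most $1/3$, since $\alpha j\le\xi/3$.
- Every type has the attack loss $\frac13(1+a+\gamma/8)$.
- Type $V$ also has the attack losses $\frac13(1+a+\gamma U_J(w))$ for all $J\subset V$ with $|J|\le Q/16$.

Writing the entries of $w$ as squares of parameters makes these functions continuously differentiable without changing the class.

Under every distribution, a point is active with probability $s$. Under $\mathcal D_0$, its set $V$ is then a uniform subset of $[m]$. Under $\mathcal D_i$, it is a uniform subset of $[m]\setminus\{i\}$. The density $g_i$ equals $1$ on the inactive type and $2\cdot\mathbf 1\{i\notin V\}$ on type $V$. Hence $\mathbb E_0[g_ig_{i'}]=1+s\mathbf 1\{i=i'\}$.

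**Step 3: membership in $\mathcal I$.** The attack losses are affine in $(w,a)$, and
$$0\le\mathcal E(\beta w+(1-\beta)w')-\beta\mathcal E(w)-(1-\beta)\mathcal E(w')\le1 .$$
This verifies Assumption 2.1. The point $(\mathbf e_1,1)$ has nominal risk zero, which verifies Assumption 2.2.

For (2), the clean loss and the term $a/3$ each contribute at most $1/(6\sqrt n)$. For the terms $U_J$, maximize separately over each distribution $w_l$ on $[Q]$ and average over $l$. This gives
$$\sqrt n\,\mathfrak R_n\le\tfrac13+\tfrac\gamma3\sqrt{2j\log2}\le\sqrt v .$$

Finally, an optimal attack can be chosen to depend only on $w$ and the input. The set $\mathcal W$ lies in the unit ball of the norm $\frac1r\sum_l\|w_l\|_1$ on $\mathbb R^{rQ}$, and every $U_J$ is $1$-Lipschitz for this norm. Take a $1/j$-net of $\mathcal W$ of size at most $(1+2j)^{rQ}$. Using the optimal attack of a nearest net point loses at most $2\gamma s/(3j)\le\kappa$, so these attacks form a $\kappa$-attack cover.

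Since $r\le7Q\log m$ and $\log m\le sN+2\le j^{3/2}(1+N\kappa)$, the entropy of this cover is at most
$$rQ\log(1+2j)\le7\cdot4^jj^{3/2}\log(1+2j)\,(1+N\kappa)\le8^j(1+N\kappa)\le h,$$
where we used $j\ge12$. The same estimate gives $p=rQ+1\le h$.

**Step 4: the optimal values.** The constraint reads $a\ge\kappa\mathcal E(w)/3$. With $P_0=\frac13(1+\gamma/8)$,
$$R(w,a)=P_0+\frac a3+\frac{\gamma s}3\,\mathbb E_V\Big[\max_{J\subset V,\ |J|\le Q/16}U_J(w)-\frac18\Big]_+ . \tag{11}$$
Under $\mathcal D_i$, the point $(\mathbf e_i,0)$ is feasible, and (10) gives $P^\star(\mathcal D_i)=P_0$.

Under $\mathcal D_0$, take any feasible $(w,a)$ and write $w=\sum_iq_i\mathbf e_i$ for a probability vector $q$. Let $T=\{i:q_i\ge16/Q\}$, so that $|T|\le Q/16$.

*Case 1: $q(T)\ge1/2$.* Choose $J=T\cap V$. Then $U_J(w)\ge q(T\cap V)$, whose mean is at least $1/4$. By (11),
$$R-P_0\ge\gamma s/24=j\kappa/72.$$

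*Case 2: $q(T)<1/2$.* Let $q'$ be $q$ conditioned on the complement of $T$, and let $w'=\sum_iq_i'\mathbf e_i$. Every atom of $q'$ has mass at most $32/Q$, so the agreement bound gives
$$\frac1r\sum_l\|w_l'\|_2^2\le\frac{32}Q+\frac2Q\le2^{6-j}.$$
Since $H(w_l')\ge-\log_2\|w_l'\|_2^2$, Jensen's inequality gives $\mathcal E(w')\ge j-6$. Concavity and nonnegativity of $\mathcal E$ then give $\mathcal E(w)\ge(j-6)/2\ge j/4$. Feasibility forces $a\ge j\kappa/12$, and so $R-P_0\ge j\kappa/36$.

Therefore $P^\star(\mathcal D_0)\ge P_0+j\kappa/72$, and Lemma D.1 completes the proof. ∎

### D.5 Part (d)

Use the construction of Appendix D.4 with the entropy term removed, the given $s$, and
$$j=4,\qquad\gamma=\tfrac12,\qquad m=1+\lceil2\cdot4^{sN}\rceil.$$
The class is convex, satisfies (2) with $v=1$, and has $p=16r+1=O(1+sN)$. Under $\mathcal D_1$, we have $P^\star=\hat D^\star=P_0$.

By Markov's inequality, at most $2sN$ sample points are active with probability at least $1/2$. Condition on such a number of active points. Each $i\ne1$ is then absent from all observed sets $V$ independently, with probability at least $4^{-sN}$. Such an $i$ therefore exists with overall probability at least $(1-e^{-2})/2>3/8$.

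For $\hat\theta=(\mathbf e_i,0)$, we have $\hat C(\hat\theta)=\rho$ and $\hat R(\hat\theta)=P_0$. However, (11) gives $R(\hat\theta)=P_0+7s/96\ge P^\star+s/14$. ∎

### D.6 Proof of Corollary 5.2

Let $x=h/(1+N\kappa)$, and let $T$ be the third summand of $\Psi$.

Parts (a) and (b) of Proposition 5.1 give the lower bound for the first two summands. If $T<48\kappa$, part (a) also covers $T$. Otherwise, set $j=\lfloor T/(4\kappa)\rfloor\ge12$. Then $3j\le\frac34\log_2(2+x)\le\log_2x$ and $j\kappa\le\min\{1,(v\kappa)^{1/3}\}$. Part (c) gives an error of at least $j\kappa/144\ge T/1152$. Choosing the largest summand proves item 1.

For item 2, we have $\bar\nu\le2/\xi$ with probability at least $1-e^{-t}$. Also,
$$1+\frac{2\Lambda h}{N\kappa}\le2\Lambda\,(2+x)\Big(1+\frac1{N\kappa}\Big),\qquad\kappa\log_2\Big(1+\frac1{N\kappa}\Big)\le\frac2N .$$
Together with (4), these give $\Gamma=O(T+\kappa\log\Lambda+1/N)$, and Theorem 4.1 yields the stated bound.

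If $x\ge\Lambda$, then $\log_2(2\Lambda)\le2\log_2(2+x)$, so $\Gamma=O(T+\kappa+1/N)$. If $h\le N\kappa/\Lambda$, then $\Gamma\le\kappa\log_23$. In both cases the term $\kappa\log\Lambda$ is unnecessary. ∎

## E Further related work

**Adversarial robustness.** Montasser et al. [19] showed that finite VC dimension implies neither robust uniform convergence nor proper robust learnability. Attias and Hanneke [20] learn convex real-valued classes properly through sample compression, with bounds involving both the primal and dual fat-shattering dimensions. For binary classification, Montasser [6] obtained sample complexity linear in the VC dimension, and Hanneke and Shaeiri [7] obtained the optimal rates. These works design new learners for unconstrained problems. Proposition 5.1(d) concerns solutions of the empirical problem and does not rule out better classifiers from such ensemble methods.

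**Constrained learning.** Chamon et al. [3] allow non-convex losses, under uniform convergence and an approximation condition on the whole convex hull. Elenter et al. [21] prove near-feasibility of all Lagrangian minimizers under strong convexity and smoothness, which the robust loss generally lacks. Rahimi et al. [4] remove the approximation error in the optimal value by using growing kernel balls with controlled Rademacher complexity. These works weaken or strengthen other parts of the theory. Our results remove uniform convergence of the robust objective and quantify what this costs under the two-point assumption of [1].
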